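\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\def\E{{\mathbb E}}
\def\prob{{\mathbb P}}
\def\Z{{\mathbb Z}}
\def\Tor{{\mathbb T}}
\def\eps{\epsilon}
\def\clu{{\sf Clu}}
\def\Val{{\sf Val}}
\def\sH{{\sf H}}
\def\hH{\widehat{H}}
\def\TC{{\rm TC}}
\def\Rel{{\rm Rel}}
\def\Is{I_{\rm site}}
\def\Ie{I_{\rm edge}}
\def\cN{{\cal N}}

\begin{document}

\title{Instance-optimal structural learning of Ising models\\ and the trade-off between samples and computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how close an efficient algorithm can come to the smallest number of samples from which the graph of a given Ising model can be approximately recovered. We show that the answer is governed by the geometry of the graph rather than by correlation decay. On hyperfinite graphs of bounded degree, for instance planar graphs and lattices, and at every temperature, one linear program of polynomial size comes within a factor $1+\eps$ of the best estimator that knows the model up to the names of its vertices. The degree of the polynomial grows as $\eps\to0$. For bounded-depth circuits we prove unconditionally that it has to: on $d$-dimensional tori the size required is $p^{\Theta(1/\eps^{d-1})}$. On $\Delta$-regular graphs of large girth, such circuits of any fixed polynomial size lose a factor $\Delta/2$ in samples, even at high temperature.
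\end{abstract}

\section{Introduction and main results}

Let $G=(V,E)$ be a graph with $p$ vertices and maximum degree at most $\Delta$, and let $\theta>0$. The ferromagnetic Ising model on $G$ is the distribution
\begin{equation}\label{eq:Ising}
\mu_{G,\theta}(x)=\frac{1}{Z_{G,\theta}}\exp\Big\{\theta\sum_{(i,j)\in E}x_ix_j\Big\},\qquad x\in\{+1,-1\}^V .
\end{equation}
Structural learning is the task of recovering $G$ from $n$ independent samples.

Bento and Montanari \cite{BM} attached to each algorithm two functions of the instance $(G,\theta)$, its number of samples and its number of operations. They asked how small these can be made, and how one is traded against the other. They proved that several fast algorithms break down when $\theta\Delta$ is large, which suggested that correlation decay controls the trade-off. Bresler \cite{Bresler} later showed that $O(\log p)$ samples and nearly quadratic time suffice for every $\theta$. The constant in this bound, and in its successors, is a worst-case constant that is at least exponential in $\theta\Delta$. Such bounds leave open the question about individual instances:
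\begin{quote}
\emph{For a given pair $(G,\theta)$, how close can an efficient algorithm get to the number of samples needed by the best of all algorithms, and at what computational cost?}
\end{quote}

To give `best' a meaning for a single graph, we hide the names of the vertices. Let $\pi:V\to[p]$ be a uniformly random bijection and $\pi G$ the relabeled graph. An estimator receives $n$ samples from $\mu_{\pi G,\theta}$ and outputs an edge set $\widehat E$. Its \emph{error} is $\frac1p\E\,|\widehat E\,\triangle\,E(\pi G)|$. The relabeling makes no difference to an algorithm that treats all variables alike. The \emph{intrinsic sample complexity} is
\begin{equation}
n_*(G,\theta;\delta)\equiv\min\big\{n:\ \text{some estimator with $n$ samples has error at most }\delta\big\}.
\end{equation}
The estimator in this definition has unlimited computing power and may depend on $G$ and $\theta$. The only thing it does not know is $\pi$.

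We prove three results.
\begin{enumerate}
\item On every hyperfinite class of graphs and at every temperature, a polynomial-time algorithm that knows neither $G$ nor $\theta$ needs only $n_*+\eps\log p$ samples (Theorem \ref{th:main}).
\item On $d$-dimensional tori, learning from $1+\eps$ times the intrinsic number of samples takes bounded-depth circuits of size $p^{\Theta(1/\eps^{d-1})}$. The upper and lower bounds match, and neither rests on a complexity conjecture (Theorem \ref{th:torus}).
\item Without hyperfiniteness, bounded-depth circuits of a fixed polynomial size can need $\Delta/2$ times the intrinsic number of samples. This happens inside the uniqueness regime (Theorem \ref{th:girth}).
\end{enumerate}

\subsection{A toy example}

The following informal computation shows where a trade-off comes from. Let $G$ be a disjoint union of cliques of size $q$, and let $\theta$ be small, so that each edge carries mutual information $I\approx\theta^2/2$. A vertex has about $p$ false partners, and each looks like a neighbor with probability about $e^{-nI}$. A test on pairs therefore needs $n\approx(\log p)/I$.

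On the other hand, there are about $p^{q-1}$ false ways of completing the vertex to a clique. Each looks like a clique with probability about $e^{-n\binom q2I}$. A search over $q$-tuples thus needs only $n\approx(2/q)(\log p)/I$. We save a factor $q/2$ in samples and pay with the exponent of the running time.

A general graph is harder in two respects. It does not split into isolated clusters of known shape. Moreover, at low temperature distant variables are correlated, possibly on many length scales. The chance that a false tuple looks genuine then depends on the whole graph, and we have no formula for $n_*$. Our proof does not need one. It shows that if false tuples can fool our algorithm, then the data can be compressed to a length too short to contain the graph. In that case every estimator fails.

\subsection{Outline of the paper}

Section \ref{sec:results} describes the algorithm and states the theorems. Section \ref{sec:proofs} contains the proofs. Two entropy computations for specific graphs are deferred to Appendix \ref{app}.

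The scope of the results is as follows. They are asymptotic in $p$, with $\Delta$ and $\theta$ fixed, and they concern recovery of all but a small fraction of the edges. The lower bounds are for circuits of depth $o(\log p/\log\log p)$, not for arbitrary polynomial-time algorithms. They are proved on graphs in which a vanishing fraction of the vertices is isolated.

\subsection{Further related work}

Polynomial-time algorithms for all graphs of bounded degree are given in \cite{BMS,Bresler,VMLC,KM}. Minimax lower bounds appear in \cite{SW} for exact recovery and in \cite{SC} for approximate recovery. These works compare worst cases over a class. We know of no earlier efficient algorithm that attains the optimal number of samples, including its constant, on each member of a broad class of graphs with cycles.

Computational obstructions have been studied for algorithms that see only certain statistics of the data \cite{Montanari,BGS,Jayakumar}. Our lower bounds allow access to the full samples. For sparse principal component analysis, a continuous trade-off between signal strength and running time is supported by low-degree calculations \cite{DKWB}. Bounded-depth lower bounds for other estimation problems are proved in \cite{GMZ}.

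We use several existing ideas. Selecting structure through the empirical entropies of small sets goes back to Chow and Liu \cite{CL}, and underlies the cluster heuristic of Cocco and Monasson \cite{CM}. The link between partitions of minimum entropy and submodularity is developed in \cite{NJB,Chan}. The `cohesive' sets in the proof of Lemma \ref{lem:upper} are those with large shared information, a quantity originating in \cite{CN}. Wang and Hu \cite{WH} showed that it gives the threshold for matching several shuffled views of the same objects; see \cite{CMK} for two views. The use of hashing in bounded depth follows \cite{LRR}. Finally, our lower bound adapts Rossman's method for the clique problem \cite{Rossman}. The added difficulty is that the planted object is an unbounded connected Markov random field, which occupies almost all of the input.

\section{Results}\label{sec:results}

\subsection{The cluster algorithm}

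For a set $A$ of variables, let $\hH(A)$ be the entropy of the empirical law of $x_A$. Let $\widehat I$ denote empirical conditional mutual information. The algorithm looks for a fractional partition of the variables into small clusters of low entropy, with a reward of $\log p$ per cluster.

\medskip
\begin{center}
\begin{tabular}{lp{0.85\linewidth}}
\hline
\multicolumn{2}{l}{{\sc Cluster Program}( samples $x^{(1)},\dots,x^{(n)}$, cluster size $k$, degree bound $\Delta$ )}\\
\hline
1: & Put $m=\lceil\sqrt n\rceil$ and $N=n-m$. Compute $\hH(A)$, $1\le|A|\le k$, from the first $N$ samples;\\
2: & Minimize $\sum_A\omega_A\big(N\hH(A)-\log p\big)$ subject to $\omega\ge0$ and $\sum_{A\ni i}\omega_A=1$ for all $i$;\\
3: & For each $i$, let $\cN(i)=\{j\ne i:\ \sum_{A\ni i,j}\omega_A\ge1/2\}$;\\
4: & Using the last $m$ samples, keep those $j\in\cN(i)$ with $\widehat I(x_i;x_j\,|\,x_{\cN(i)\setminus j})>m^{-1/4}$;\\
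5: & If at most $\Delta$ vertices $j$ are kept, output the edges $(i,j)$.\\
\hline
\end{tabular}
\end{center}
\medskip

We call this algorithm $\clu(k)$. It runs in time $n\,p^{O(k)}$. Rounding the costs to the nearest integer changes the objective by at most $p$, which is negligible in our analysis.

\begin{definition}
A graph is \emph{$(\eta,k)$-hyperfinite} if deleting at most $\eta p$ vertices leaves components with at most $k$ vertices each. A class of graphs is \emph{hyperfinite} if for each $\eta>0$ there is a $k$ such that all its members are $(\eta,k)$-hyperfinite.
\end{definition}

Planar graphs, and graphs excluding any fixed minor, are hyperfinite with $k=O(\eta^{-2})$ \cite{LT,AST}. Subgraphs of $\Z^d$ and of $d$-dimensional tori are hyperfinite with $k=O(\eta^{-d})$. This includes the diluted grids used in the experiments of \cite{BM}.

\begin{thm}\label{th:main}
For every $\Delta$ and every $\theta>0$ there is $c_0>0$ such that the following holds. Let $\eps,\delta\in(0,1)$, $\eta=c_0\eps\delta$, $k\ge1$ and $p\ge p_0(\Delta,\theta,\eps,\delta,k)$. If $G$ is $(\eta,k)$-hyperfinite with maximum degree at most $\Delta$, then $\clu(k)$ has error at most $\delta$ whenever
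\begin{equation}
n\ \ge\ n_*(G,\theta;\eta)+\eps\log p .
\end{equation}
\end{thm}

Thus, if any estimator has vanishing error on a sequence of graphs from a hyperfinite class, then $\eps\log p$ more samples give arbitrarily small error in polynomial time. When $G$ has no isolated vertices and $\eta\le1/20$, Lemma \ref{lem:fano} gives $n_*\ge\frac12\log p$ for large $p$. The overhead is then a factor of at most $1+2\eps$.

\begin{remark}
The proof uses neither the signs of the couplings nor their equality. It applies unchanged to couplings with $\alpha\le|\theta_{ij}|\le\alpha'$ and external fields bounded by $\alpha'$, with constants depending on $\Delta,\alpha,\alpha'$. The estimator defining $n_*$ may know all these parameters.
\end{remark}

\subsection{The computational cost of optimality}

We now ask whether the exponent must grow as $\eps\to0$. Our model of computation is the Boolean circuit with NOT gates and with AND and OR gates of unbounded fan-in. It reads the $np$ bits of the samples and has one output for each pair of variables. Its size is the number of wires, and it may depend on $G$ and $\theta$. A sequence of circuits is \emph{shallow} if its depth is $o(\log p/\log\log p)$.

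When $n=O(\log p)$, empirical marginals of bounded order can be computed in constant depth and polynomial size. The model therefore includes thresholding and the local independence tests analyzed in \cite{BM}.

We say that a sequence of estimators is \emph{useless} if its error is at least $|E|/p-o(1)$, so that it does no better than the empty graph. We say that $G_p$ is \emph{built from} a graph $\Gamma$ if it consists of disjoint copies of $\Gamma$ together with between $p/\log p$ and $2p/\log p$ isolated vertices.

Let $\Tor_L=(\Z/L\Z)^d$, and let $\theta_{\rm crit}(d)$ be the critical point of $\Z^d$. Let $s$ be the limit, as $L\to\infty$, of the entropy per site of $\mu_{\Tor_L,\theta}$. Put $\Is=\log2-s$.

\begin{thm}\label{th:torus}
Let $d\ge2$ and $\theta>0$. There are $c_1,c_2,\eps_0>0$ such that the following holds for $0<\eps<\eps_0$. Suppose that either
\begin{itemize}
\item[$(a)$] $G_p$ is built from $\Tor_L$ for a fixed $L\ge L_0(d,\theta,\eps)$, or
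\item[$(b)$] $\theta\le\theta_{\rm crit}(d)$ and $G_p$ is built from a single copy of $\Tor_L$, with $L\to\infty$.
\end{itemize}
Let $n_c=(\log p)/\Is$. Then, as $p\to\infty$:
\begin{itemize}
\item[$(i)$] $n_*(G_p,\theta;\delta)\ge(1-2\delta-\eps)\,n_c$ for every $\delta>0$;
\item[$(ii)$] with $\lceil(1+\eps)n_c\rceil$ samples, some circuits of bounded depth and size at most $p^{c_2/\eps^{d-1}}$ have error $o(1)$;
\item[$(iii)$] with $\lceil(1+\eps)n_c\rceil$ samples, all shallow circuits of size at most $p^{c_1/\eps^{d-1}}$ are useless.
\end{itemize}
\end{thm}

The exponent is a nucleation barrier. In units of $\log p$, a patch of side $\ell$ gains evidence of order $\eps\ell^d$ from its volume and loses evidence of order $\ell^{d-1}$ at its surface. It stands out from false patches only when $\ell$ is of order $1/\eps$. On the way there, a circuit must keep track of $p^{\Theta(1/\eps^{d-1})}$ candidates.

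If surface and volume are comparable, the barrier can exceed any fixed polynomial.

\begin{thm}\label{th:girth}
Let $\Delta\ge3$ and $0<\theta<\theta_{\rm uniq}(\Delta)={\rm atanh}(1/(\Delta-1))$. Put $\Ie=\theta\tanh\theta-\log\cosh\theta$ and $n_e=(\log p)/\Ie$. For every $K\ge2$ and $\eps\in(0,1)$ there is a $\Delta$-regular graph $\Gamma$ such that, for $G_p$ built from $\Gamma$ and $p\to\infty$:
\begin{itemize}
\item[$(i)$] $n_*(G_p,\theta;\delta)\le\lceil(2/\Delta+\eps)\,n_e\rceil$ for every $\delta>0$;
\item[$(ii)$] with $\lceil(1-\eps)n_e\rceil$ samples, all shallow circuits of size at most $p^K$ are useless.
\end{itemize}
\end{thm}

For bounded-degree classes closed under topological minors there is no third possibility. If such a class omits a graph of maximum degree $3$, it excludes that graph as a minor, and Theorem \ref{th:main} applies. Otherwise it contains the graphs of Theorem \ref{th:girth} with $\Delta=3$.

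\section{Proofs}\label{sec:proofs}

\subsection{Notation and preliminary remarks}

Logarithms are natural. We write $H(A)$, $H(A|W)$ and $I(u;v|S)$ for entropies and mutual informations of the spins at the given vertices, under $\mu=\mu_{G,\theta}$. The neighborhood of $v$ is $\partial v$, and $\partial A$ is the set of vertices outside $A$ with a neighbor in $A$. For a set $A$, and for a partition $Q$ of a set $D$, put
\[
\TC(A)=|A|\log2-H(A),\qquad h(Q)=\sum_{B\in Q}H(B)-H(D).
\]
The \emph{column} of a vertex is the list of its values in the samples. Given any other spins, a spin takes each value with probability at least $b=(1+e^{2\theta\Delta})^{-1}$.

We use the method of types. For $n$ samples of $k$ spins there are at most $(n+1)^{2^k}$ empirical laws. At most $e^{nH(\tau)}$ sequences have empirical law $\tau$, and under $\nu^{\otimes n}$ they have total probability at most $e^{-n{\rm KL}(\tau\|\nu)}$.

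\begin{lemma}\label{lem:edge}
There is $\kappa_0=\kappa_0(\Delta,\theta)>0$ such that $I(u;v|S)\ge\kappa_0$ for every edge $(u,v)$ and every $S\subseteq V\setminus\{u,v\}$.
\end{lemma}
\begin{proof}
By Pinsker's inequality it suffices to bound ${\rm Cov}(x_u,x_v|x_S)$ away from zero. If $S\supseteq\partial v\setminus u$, this covariance equals $2q(1-q)[\tanh(f+\theta)-\tanh(f-\theta)]$, for some $q\in[b,1-b]$ and $|f|\le\theta\Delta$. This is the only case used for Theorem \ref{th:main}.

For general $S$, condition further on $x_R$, where $R=V\setminus\{u,v\}$. Both $\E[x_u|x_R]$ and $\E[x_v|x_R]$ are increasing in $x_R$. By the FKG inequality their covariance given $x_S$ is nonnegative. The law of total covariance reduces the claim to the first case.
\end{proof}

\begin{lemma}\label{lem:boundary}
Let $T,W$ be disjoint sets of vertices. Order $T$ uniformly at random, let $P_v$ be the set of predecessors of $v$, and put $s_v=\E\,H(v|P_v\cup W)$. Then $\sum_{v\in T}s_v=H(T|W)$. With $\kappa=\kappa_0/(\Delta+1)$, every $B\subseteq T$ satisfies
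\[
H(B|W)\ \ge\ \sum_{v\in B}s_v+\kappa\,\big|\{v\in B:\ \partial v\subseteq T\cup W,\ \partial v\not\subseteq B\cup W\}\big| .
\]
\end{lemma}
\begin{proof}
By the chain rule $H(B|W)=\sum_{v\in B}H(v|(P_v\cap B)\cup W)$, and each term is at least $H(v|P_v\cup W)$. Let $v$ be counted on the right, and take $u\in\partial v\setminus(B\cup W)$. With probability at least $1/(\Delta+1)$, $v$ comes after all its neighbors in $T$. On this event its term is at least $H(v|(P_v\setminus u)\cup W)\ge H(v|P_v\cup W)+\kappa_0$.
\end{proof}

\begin{lemma}\label{lem:fano}
Let $G$ have $\gamma$ components, and let $Y$ consist of $n$ samples from $\mu_{\pi G,\theta}$. If some estimator based on $Y$ has error at most $\delta$, then
\[
np\log2\ \ge\ H(Y)\ \ge\ nH(V)+(p-\gamma-2\delta p)\log p-O_\Delta(p).
\]
\end{lemma}
\begin{proof}
We have $H(Y)=H(Y|\pi)+I(Y;\pi)\ge nH(V)+H(\pi G)-H(\pi G|Y)$. An automorphism of $G$ is specified by the images of one root per component, followed by at most $\Delta$ choices for each other vertex. Hence $H(\pi G)\ge\log(p!/p^\gamma\Delta^p)$. Listing the pairs on which the estimator is wrong gives $H(\pi G|Y)\le2\delta p\log p+O(\log p)$.
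\end{proof}

\subsection{Proof of Theorem \ref{th:main}: optimality of the cluster algorithm}

Put $n_0=n_*(G,\theta;\eta)$ and $r=N-n_0$. By \cite{BMS}, every graph of degree at most $\Delta$ can be recovered exactly with probability $1-o(1)$ from $C_0\log p$ samples, where $C_0=C_0(\Delta,\theta)$. Hence, for large $p$,
\begin{equation}\label{eq:sizes}
n_0\le C_0\log p,\qquad r\ge\frac\eps2\log p,\qquad N\le(1+2C_0/\eps)\,r .
\end{equation}
In this subsection $o(\cdot)$ refers to $p\to\infty$ with $\Delta,\theta,\eps,\delta,k$ fixed, and is uniform in $G$ and $n$. We identify the variables with vertices of $G$ through $\pi$.

Fix a set $W$ with $|W|\le\eta p$ whose deletion leaves components of size at most $k$. Call these components \emph{pieces}, and let $M$ be their number. Given $x_W$ the pieces are independent. Put $\sH=\sum_TH(T|W)\le H(V)$, the sum being over pieces. A \emph{fragment} is a nonempty subset of a piece.

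Let $z_v$ be the column of $v$ in the first $n_0$ samples, and $z'_v$ its column in the next $r$ samples. Fix an ordering of each piece. For $t\le k$ define
\[
q^t(a)=\frac1p\sum_{T:\,|T|=t}\prob(z_T=a\,|\,z_W).
\]
This is a measure of total mass at most $1$ on $t$-tuples of columns. Let $q^t_J$ be its marginal on the positions $J\subseteq[t]$. A fragment $B$ has \emph{template} $(t,J)$ if it occupies the positions $J$ in a piece of size $t$. Its \emph{description length} is then
\[
\iota(B)=-\log q^t_J(z_B).
\]
All long-range correlations are absorbed into the measures $q^t$, which we never have to evaluate.

Let $\omega$ be the solution found in step 2 and $\Val$ its cost. For a fragment $B$ of the piece $T$, put $\beta_B=\sum_{A:\,A\cap T=B}\omega_A$. These weights form a fractional partition of each piece: $\sum_{B\ni v}\beta_B=1$ for all $v\notin W$.

We need two auxiliary results. The first says that a cluster glued together from several fragments is essentially no cheaper than its fragments.

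\begin{lemma}\label{lem:glue}
$\displaystyle \E\,\Val\ \ge\ \E\sum_B\beta_B\big(\iota(B)-\log p+rH(B|W)\big)-\eta p\log p-o(rp)$.
\end{lemma}

The second says that, if the graph can be learned from $n_0$ samples, then little is gained by breaking pieces into fragments.

\begin{lemma}\label{lem:compress}
$\displaystyle \E\sum_B\beta_B\big(\iota(B)-\log p\big)\ \ge\ n_0\sH-M\log p-3\eta p\log p-\eta n_0p-o(rp)$.
\end{lemma}

\begin{proof}(Theorem \ref{th:main})
The partition into pieces and singletons of $W$ is feasible in step 2. By concavity $\E\hH(T)\le H(T)$. By the Markov property $H(T)\le H(T|W)+|\partial T|\log2$, and $\sum_T|\partial T|\le\Delta|W|$. Therefore
\begin{equation}\label{eq:valupper}
\E\,\Val\le N\sH-M\log p+(\Delta+1)\eta Np .
\end{equation}

For $v\notin W$, let $\rho_v$ be the total weight $\omega_A$ of the sets $A\ni v$ with $\partial v\not\subseteq A\cup W$. Applying Lemma \ref{lem:boundary} to each piece gives
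\[
\sum_B\beta_BH(B|W)\ \ge\ \sH+\kappa\sum_{v\notin W}\rho_v .
\]
We insert this and Lemma \ref{lem:compress} into Lemma \ref{lem:glue}, and compare with \eqref{eq:valupper}. The terms $N\sH-M\log p$ cancel, leaving
\[
r\kappa\,\E\sum_{v\notin W}\rho_v\ \le\ (\Delta+2)\eta Np+4\eta p\log p+o(rp).
\]
By \eqref{eq:sizes}, $\E\sum_v\rho_v\le(C\eta/\eps+o(1))p$ for some $C=C(\Delta,\theta)$.

Call $v$ good if neither $v$ nor any of its neighbors lies in $W$, and $\rho_v\le1/2$. The expected fraction of vertices that are not good is at most $(\Delta+1)\eta+2C\eta/\eps+o(1)$. We always have $|\cN(v)|\le2k$, and a good vertex has $\partial v\subseteq\cN(v)$. For such a vertex, $I(v;u|\cN(v)\setminus u)$ vanishes if $u\notin\partial v$ and is at least $\kappa_0$ if $u\in\partial v$.

The last $m$ samples are fresh. They estimate these quantities with error $O(m^{-1/2})$ in probability, and $m\to\infty$. So step 4 returns exactly $\partial v$ with probability $1-o(1)$. Finally, the number of wrong pairs is at most $2\Delta$ times the number of vertices for which step 4 does not return $\partial v$. The error is thus at most $C'\eta/\eps+o(1)$ with $C'=C'(\Delta,\theta)$. We take $c_0=1/(2C')$.
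\end{proof}

\subsubsection{Proofs of auxiliary lemmas}

\begin{proof}(Lemma \ref{lem:glue})
For a fragment $B$ put $\lambda(B)=-\log\prob(z'_B|z'_W)$ and $F(B)=\iota(B)+\lambda(B)-\log p$. For a nonempty $A\subseteq V\setminus W$ with $|A|\le k$, put
\[
R(A)=\sum_{T:\,A\cap T\ne\emptyset}F(A\cap T)-N\hH(A).
\]
Condition on $(z_W,z'_W)$. Fix a template $(t,J)$ and values $(a,a')$. Summing over the fragments with this template,
\[
\sum_B\E\Big[{\bf 1}\{z_B=a,\ z'_B=a'\}\,e^{F(B)}\Big]=\sum_B\frac{\prob(z_B=a|z_W)}{p\,q^t_J(a)}=1 .
\]
Now fix a list of templates of total size at most $k$, together with values for all their columns. Distinct pieces are conditionally independent. Hence the sets $A$ whose fragments have these templates and values contribute at most $e^{-N\hH}$ to $\E\sum_Ae^{R(A)}$, where $\hH$ is the empirical entropy of the values. The sum of $e^{-N\hH}$ over all values is at most the number of types. It follows that
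\[
\E\sum_Ae^{R(A)}\ \le\ \Lambda\equiv C_k(N+1)^{2^k},
\]
where $C_k$ is the number of lists of templates.

For nonempty $A\subseteq V\setminus W$, let $\omega^\circ_A$ be the total weight of the sets $A'$ with $A'\setminus W=A$. Then $0\le\omega^\circ_A\le1$ and $\sum_A\omega^\circ_A\le p$. The inequality $u\le e^u$, with $u=R(A)+\log p-\log\Lambda$, gives
\begin{equation}\label{eq:R}
\E\sum_A\omega^\circ_A\big(R(A)+\log p\big)\le p\log\Lambda+\frac p\Lambda\,\E\sum_Ae^{R(A)}=o(rp).
\end{equation}
Empirical entropy is monotone in the set, and the subsets of $W$ have total weight at most $\eta p$. Thus
\[
\Val+\eta p\log p\ \ge\ \sum_A\omega^\circ_A\big(N\hH(A)-\log p\big)=\sum_B\beta_BF(B)-\sum_A\omega^\circ_A\big(R(A)+\log p\big).
\]
Finally, $\lambda(B)$ is a sum of $r$ independent variables with mean $H(B|W)$ and values in $[0,k\log(1/b)]$. There are at most $2^kp$ fragments, so $\E\sum_B|\lambda(B)-rH(B|W)|=O(p\sqrt r)$. Together with \eqref{eq:R} this proves the lemma.
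\end{proof}

\begin{proof}(Lemma \ref{lem:compress})
Define
\[
\Phi=\sum_T\ \min_{Q\text{ partition of }T}\ \sum_{B\in Q}\big(\iota(B)-\log p\big).
\]
We first compare $\beta$ with genuine partitions, and then bound $\E\Phi$ from below.

\emph{Step 1: $\iota$ is almost submodular.} Let $d_T\ge0$ be the maximum of
\begin{equation}\label{eq:defect}
\iota(B\cup B')+\iota(B\cap B')-\iota(B)-\iota(B')
\end{equation}
over intersecting subsets $B,B'$ of the piece $T$. Fix templates $(t,J)$ and $(t,J')$ with $J\cap J'\neq\emptyset$. Given $z_W$, the exponential of \eqref{eq:defect}, summed over the pieces of size $t$, has expectation
\[
p\sum_{a}\frac{q^t_J(a_J)\,q^t_{J'}(a_{J'})}{q^t_{J\cap J'}(a_{J\cap J'})}\ \le\ p .
\]
Here $a$ ranges over the values of the columns in positions $J\cup J'$. Since $\max(u,0)\le e^u$, we get $\E\sum_Td_T\le k4^kp$.

\emph{Step 2: uncrossing.} The function $f(B)=\iota(B)-\log p-d_T|B|^2$ is submodular on intersecting subsets of $T$. Among the fractional partitions $\beta'$ of $T$ that minimize $\sum_B\beta'_Bf(B)$, take one that maximizes $\sum_B\beta'_B|B|^2$. Any two sets in its support are nested or disjoint. Otherwise we could move weight from them to their union and intersection.

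The maximal sets of the support therefore form a partition of $T$. Subtracting a multiple of this partition and repeating, we see that $\beta'$ is a convex combination of partitions. So the minimum is attained at a partition, and
\begin{equation}\label{eq:uncross}
\E\sum_B\beta_B\big(\iota(B)-\log p\big)\ \ge\ \E\Phi-k^2\,\E\sum_Td_T\ \ge\ \E\Phi-O_k(p).
\end{equation}

\emph{Step 3: compression.} Let $Y$ be the first $n_0$ samples as the estimator sees them, that is, indexed by labels. We describe $Y$ by a prefix code. The encoder knows $\pi$ and $z$. The decoder knows the model, the set $W$ and the orderings of the pieces.

First send $z_W$ and the labels of the vertices of $W$. The decoder can now compute the measures $q^t$. Next go through the fragments $B$ of the partitions that attain $\Phi$, in increasing order of their smallest label. That label need not be sent, because it is the smallest one not yet used. For each $B$ send
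\begin{itemize}
\item its template and the position of its smallest label, at cost $O_k(1)$;
\item its other labels, at cost $(|B|-1)\log p+O_k(1)$;
\item the columns $z_B$, in the Shannon code for $q^t_J$, at cost $\iota(B)+O(1)$.
\end{itemize}
The message determines $Y$. Adding up the lengths gives
\[
H(Y)\le p\log p+\E\Phi+\eta n_0p+O_k(p).
\]
By the definition of $n_0$, Lemma \ref{lem:fano} applies with $\delta=\eta$. Since $\gamma\le M+\eta p$ and $H(V)\ge\sH$, it yields
\[
\E\Phi\ge n_0\sH-M\log p-3\eta p\log p-\eta n_0p-O(p).
\]
Combining this with \eqref{eq:uncross} finishes the proof.
\end{proof}

\subsection{Proofs of Theorems \ref{th:torus} and \ref{th:girth}: the trade-off}

Call a sequence $G_p$ \emph{mixing} if for all $j$ and $\eta>0$ there is $w\geq 1$ such that, for all large $p$,
\begin{equation}\label{eq:mixing}
\mu(x_A|x_F)\le e^\eta\mu(x_A)
\end{equation}
for all $x$, all $|A|\le j$, and all sets $F$ of vertices at distance more than $w$ from $A$. Graphs with components of bounded size are trivially mixing.

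Both theorems follow from a general upper bound and a general lower bound. In each, $G_p$ is a mixing sequence of maximum degree $\Delta$, and $n=\lceil c\log p\rceil$ for a constant $c>0$.

\begin{lemma}\label{lem:upper}
Suppose that the non-isolated vertices of $G_p$ form a vertex-transitive $\Delta$-regular graph. Let $D=\{v_1,\dots,v_t\}$ be a set of such vertices, with $t$ fixed, and let $D^\circ=\{v\in D:\partial v\subseteq D\}$. Assume that, for constants $0<c'<c$ and $K\geq 1$:
\begin{itemize}
\item[$(1)$] every partition $Q$ of $D$ with $c'h(Q)\le|Q|$ has $h(Q)<\kappa|D^\circ|$;
\item[$(2)$] every partition $Q$ of an initial segment $\{v_1,\dots,v_i\}$ has $|Q|-c\,h(Q)\le K$.
\end{itemize}
Then there are circuits of bounded depth and size $p^{2K+O_c(1)}$ with error $o(1)$.
\end{lemma}

\begin{lemma}\label{lem:lower}
Suppose that $G_p$ has $p^{1-o(1)}$ isolated vertices, and that its balls of radius $\log^3p$ have $p^{o(1)}$ vertices. Put
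\[
\phi(A)=|A|-1-c\,\TC(A).
\]
Assume that there are constants $k\ge1$, $K\ge2$ and $a>0$ such that every subset $A$ of such a ball satisfies
\[
\phi(A)\ge a\quad\text{if }2\le|A|\le2k+1,\qquad\qquad\phi(A)\ge K+a\quad\text{if }k+2\le|A|\le2k+1 .
\]
Then shallow circuits of size at most $p^K$ are useless.
\end{lemma}

The hypotheses are checked with the next two lemmas, which are proved in Appendix \ref{app}.

\begin{lemma}\label{lem:torus}
Let $d\ge2$, $\theta>0$, and put $\sigma(A)=H(A)-s|A|$ for $A\subseteq\Tor_L$. Single vertices have $\sigma=\Is>0$. For fixed $j$ and $L\to\infty$, uniformly over $2\le|A|\le j$,
\[
\Is+\frac{\kappa_0}2|A|^{1-1/d}-o(1)\ \le\ \sigma(A)\ \le\ |\partial A|\log2+o(1).
\]
Moreover, the graphs in case $(b)$ of Theorem \ref{th:torus} are mixing.
\end{lemma}

\begin{lemma}\label{lem:tree}
Let $\theta<\theta_{\rm uniq}(\Delta)$, and let $\Gamma$ be a $\Delta$-regular graph of girth $g\to\infty$. Then $\TC(\Gamma)/|\Gamma|\to\Delta\Ie/2$. For fixed $j$, uniformly over $1\le|A|\le j$, we have $\TC(A)\le(|A|-1)\Ie+o(1)$.
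\end{lemma}

\begin{proof}(Theorem \ref{th:torus})
Part $(i)$ follows from Lemma \ref{lem:fano}. Indeed $\gamma\le p/L^d+o(p)$, and $p\log2-H(V)\le(\Is+o_L(1))p$, where $o_L(1)\to0$ as $L\to\infty$.

Let $c=(1+\eps)/\Is$ and $c'=(1+\eps/2)/\Is$. For part $(ii)$, let $D$ be a box of side $\ell$ in lexicographic order. An initial segment $D'$ meets each axis-parallel line in an interval, so $|\partial D'|\le2d\ell^{d-1}$. For large $L$, Lemma \ref{lem:torus} shows that every partition $Q$ of $D'$ satisfies
\[
h(Q)=\sum_{B\in Q}\sigma(B)-\sigma(D')\ \ge\ \Is|Q|-2d\ell^{d-1}.
\]
This gives hypothesis $(2)$ of Lemma \ref{lem:upper} with $K=2dc\,\ell^{d-1}$. If $c'h(Q)\le|Q|$, it also gives $h(Q)\le4d\ell^{d-1}/\eps$. This is less than $\kappa(\ell-2)^d$ when $\ell=\lceil C/\eps\rceil$ for a suitable $C=C(d,\theta)$. So hypothesis $(1)$ holds, and $K=O(1/\eps^{d-1})$.

For part $(iii)$, note that $\TC(A)=\Is|A|-\sigma(A)$, whence $\phi(A)=c\,\sigma(A)-1-\eps|A|$. Put $a_0=\kappa_0/(2\Is)$, and let $k$ be the largest integer with $2k+1\le(a_0/(2\eps))^d$. For $2\le|A|\le2k+1$ and large $L$, Lemma \ref{lem:torus} gives
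\[
\phi(A)\ \ge\ a_0|A|^{1-1/d}-\eps|A|-o_L(1)\ \ge\ \frac{a_0}3|A|^{1-1/d}.
\]
We apply Lemma \ref{lem:lower} with $a=a_0/6$ and $K=a_0k^{1-1/d}/6$. For small $\eps$ this $K$ is at least $2$ and of order $1/\eps^{d-1}$.
\end{proof}

\begin{proof}(Theorem \ref{th:girth})
Take for $\Gamma$ a finite $\Delta$-regular Cayley graph of large girth $g$. Such graphs exist because the free product of $\Delta$ groups of order two is residually finite.

For part $(ii)$, let $c=(1-\eps)/\Ie$ and $k=\lceil2K/\eps\rceil$. For large $g$, Lemma \ref{lem:tree} gives $\phi(A)\ge\eps(|A|-1)/2$ whenever $2\le|A|\le2k+1$. So Lemma \ref{lem:lower} applies with $a=\eps/2$.

For part $(i)$, let $c=(2/\Delta+\eps)/\Ie$ and $c'=(2/\Delta+\eps/2)/\Ie$. Fix $I'$ with $1/c'<I'<\Delta\Ie/2$. Let $D$ be a copy of $\Gamma$, and put
\[
\sigma(A)=H(A)-\frac{|A|}{|D|}H(D)=\frac{|A|}{|D|}\TC(D)-\TC(A).
\]
By transitivity, the numbers $s_v$ of Lemma \ref{lem:boundary} for $T=D$ and $W=\emptyset$ are all equal. Hence $\sigma\ge0$. For any fixed $j$ and large $g$, Lemma \ref{lem:tree} gives $\sigma(A)\ge I'$ when $1\le|A|\le j$. Thus every partition $Q$ of $D$ satisfies
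\[
h(Q)=\sum_{B\in Q}\sigma(B)\ \ge\ I'\big(|Q|-|D|/j\big).
\]
If $c'h(Q)\le|Q|$, then $h(Q)\le I'|D|/(j(c'I'-1))$, which is less than $\kappa|D|$ for large $j$. Hypothesis $(2)$ of Lemma \ref{lem:upper} holds trivially with the constant $|D|$, and that lemma completes the proof.
\end{proof}

\subsubsection{Proofs of auxiliary lemmas}

\begin{proof}(Lemma \ref{lem:upper})
\emph{Step 1: a cohesive set.} Let $P$ be a partition of $D$ minimizing $\sum_{A\in P}(c'H(A)-1)$. Comparison with the trivial partition gives $c'h(P)\le|P|$, so $h(P)<\kappa|D^\circ|$. By Lemma \ref{lem:boundary} with $T=D$ and $W=\emptyset$, some block $A$ contains a vertex $o$ together with all its neighbors. Splitting $A$ does not improve $P$. Therefore $A$ is \emph{cohesive}, in the sense that
\begin{equation}\label{eq:cohesive}
c'h(Q)\ge|Q|-1\qquad\text{for every partition $Q$ of }A .
\end{equation}

\emph{Step 2: the estimator.} For $D'\subseteq D$, call an injection $f:D'\to V$ \emph{typical} if the empirical law of $(x_{f(v)})_{v\in D'}$ is within $\zeta$ of the law of $x_{D'}$ in total variation. Here $\zeta$ is a small constant. Restrictions of typical maps are typical. For each typical $f:D\to V$, the estimator outputs the edges from $f(o)$ to $f(\partial o)$.

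Every non-isolated vertex is the image of $o$ under an automorphism, whose restriction to $D$ is typical with probability $1-o(1)$. So the expected number of missed edges is $o(p)$.

\emph{Step 3: false edges.} Let $w$ be given by \eqref{eq:mixing} for $j=t$ and a small $\eta$. For $f:D'\to V$, link two elements of $D'$ if their images are within distance $w$, and let $Q(f)$ be the partition into connected components. There are $O(p^{|Q|})$ maps with $Q(f)=Q$. For such a map, the law of $x_{f(D')}$ is at most $e^{t\eta}$ times a product over the blocks of $Q$.

The divergence of a type $\tau$ from any such product is at least $\sum_{B\in Q}H(\tau_B)-H(\tau)$. Entropy is uniformly continuous. Hence, given $\xi\in(0,1)$, we can choose $\zeta$ and $\eta$ so that
\begin{equation}\label{eq:count}
\E\,\big|\{f\text{ typical}:\ Q(f)=Q\}\big|\ \le\ p^{|Q|-c\,h(Q)+\xi}.
\end{equation}
Take $D'=A$ and $\xi<c/c'-1$. By \eqref{eq:cohesive}, the exponent is less than $1$ when $|Q|\ge2$.

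There remain $O(p)$ maps on $A$ with $|Q(f)|=1$. For these $f(o)$ is not isolated. If $f(\partial o)\ne\partial f(o)$, then $f(\partial o)$ misses a neighbor of $f(o)$. Lemma \ref{lem:edge} and transitivity then give $H(f(o)|f(\partial o))\ge H(o|\partial o)+\kappa_0$. For small $\zeta$, such a map is typical with probability $o(1)$. The edges produced by a map depend only on its restriction to $A$. So the expected number of false edges is $o(p)$.

\emph{Step 4: the circuit.} Typicality is a function of boundedly many counts, each a sum of $n$ indicator bits. Any function of $n$ bits has a circuit of depth two and size $O(n2^n)$. So typicality can be tested in bounded depth and size $p^{O_c(1)}$. By \eqref{eq:count} and hypothesis $(2)$, with probability $1-o(1)$ each initial segment has at most $p^{K+1}$ typical maps.

We list these maps in $t$ stages, using tables with $\lceil p^{2K+3}\rceil$ cells. At each stage, every pair consisting of an occupied cell and a label defines a candidate map on the next segment. Candidates that pass the test are written, by bitwise OR, into the cell of the next table that a hard-wired function assigns to the pair. The output is read off from the candidates that pass the last test.

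If the hard-wired functions are chosen uniformly at random, a collision occurs with probability $o(1)$. We fix a choice for which this holds. Without collisions the circuit computes the estimator of Step 2. In any case it outputs a subset of that estimator's edges.
\end{proof}

For Lemma \ref{lem:lower} we use the following form of the switching lemma \cite[Theorem 1.1]{HMS}. Consider an AND-OR formula of depth $e+1$ and size $S$. Leave each variable free with probability $\rho$, and set the others to uniform random bits. Then the restricted function has decision-tree depth at least $t$ with probability at most $\big(\rho\cdot O(32^e(1+e^{-1}\log_2S)^e)\big)^t$. After unfolding a shallow circuit of polynomial size into a formula, this bound becomes $(\rho\,p^{o(1)})^t$. The next consequence is essentially due to Rossman \cite{Rossman}.

\begin{lemma}\label{lem:sens}
Let $g$ be a function of $p'=p^{1-o(1)}$ bits, computed by a shallow circuit of size $p^{O(1)}$. For fixed $j$, choose a uniformly random set $J$ of $j$ bits, and set the other bits uniformly at random. The resulting function depends on every bit of $J$ with probability at most $p^{-j+o(1)}$.
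\end{lemma}
\begin{proof}
Fix a small $\tau>0$ and restrict with $\rho=p^{-\tau}$. Choose $J$ among the free bits, and then set the remaining free bits at random. Let $t=\lceil j/\tau\rceil$. Except with probability $p^{-j+o(1)}$, at least $\rho p'/2$ bits are free and the restricted function depends on at most $2^t$ of them. The set $J$ falls among these with probability $O((\rho p')^{-j})=p^{-j+\tau j+o(1)}$. Since $\tau$ is arbitrary, the claim follows.
\end{proof}

\begin{proof}(Lemma \ref{lem:lower})
\emph{Step 1: reduction to naming one neighbor.} Fix a non-isolated vertex $o$ and condition on its label $u=\pi(o)$. We will show that any shallow circuit of size at most $2p^K$, whose $O(\log p)$ outputs spell a label $\hat v$, satisfies
\begin{equation}\label{eq:name}
\prob\big(\hat v\in\pi(\partial o)\big)=o(1),
\end{equation}
uniformly in $o$ and $u$.

This implies the lemma. Indeed, fix $M$ and retain each label independently with probability $1/M$. Let $\hat v$ be the bitwise OR of the retained labels that are adjacent to $u$ in $\widehat E$. If $u$ has at most $M$ neighbors in $\widehat E$ and one of them is correct, then $\hat v$ is that neighbor with probability at least $1/(3M)$. By \eqref{eq:name}, the expected number of such $u$ is $o(p)$.

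When $|\widehat E|\le\Delta p$, at most $2\Delta p/M$ labels have more than $M$ neighbors in $\widehat E$. As $M$ is arbitrary, the expected number of correct edges on this event is $o(p)$. When $|\widehat E|>\Delta p$, the number of wrong pairs is at least $|\widehat E|-|E|\ge|E|$. Hence the circuit is useless.

\emph{Step 2: witnesses.} Replace each gate by a balanced tree of gates of fan-in at most two. The new circuit has $O(p^K)$ gates and height at most $\log^2p$. Each of its gates computes a function that has a shallow circuit of polynomial size.

Let $\eta=a/(4c)$, and take $w$ from \eqref{eq:mixing} with $j=2k+1$. Let $U_R$ be the ball of radius $R\le\log^3p$ around $o$, with $o$ removed. Let $z_v$ be the true columns, and let $y_v$ be independent uniformly random columns. For $S\subseteq V$, let $X(S)$ be the input in which label $\pi(v)$ carries $y_v$ if $v\in S$, and $z_v$ otherwise. The true input is $X(\emptyset)$.

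For a gate $g$, let $\Rel_R(g)$ be the set of vertices on which the function $S\mapsto g(X(S))$, $S\subseteq U_R$, depends. This set increases with $R$. Call $(g,R,B)$ a \emph{witness} if $B\subseteq U_{R-w}$, $1\le|B|\le2k$, and the function
\[
B'\mapsto g\big(X(U_R\setminus B')\big),\qquad B'\subseteq B,
\]
depends on every element of $B$.

\emph{Step 3: witnesses are rare.} Put $A=B\cup\{o\}$. Let ${\cal T}_A$ be the event that $\prob(z_A)\le e^{-n(H(A)-\eta)}$, where $\prob(z_A)$ is the probability of the observed columns. By Hoeffding's inequality it fails with probability $p^{-\Omega(1)}$. There are $p^{o(1)}$ sets $A$, so with probability $1-o(1)$ all the events ${\cal T}_A$ hold.

Whether $(g,R,B)$ is a witness is determined by $\pi$, $y$, $z_A$ and the true columns outside the ball of radius $R$. The latter belong to vertices at distance more than $w$ from $A$. Given them, \eqref{eq:mixing} shows that each value of $z_A$ in ${\cal T}_A$ has probability at most $2^{-n|A|}e^{n(\TC(A)+2\eta)}$. Therefore
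\[
\prob\big(\text{witness and }{\cal T}_A\big)\le e^{n(\TC(A)+2\eta)}\,\prob_0(\text{witness}),
\]
where under $\prob_0$ the columns $z_A$ are uniform and independent of everything else.

Let $V_0$ be the set of isolated vertices. Under $\prob_0$ the pairs $(y_v,z_v)$, $v\in B\cup V_0$, are independent and uniform. We generate them by attaching two uniform columns and a uniform bit to each label in $\pi(B\cup V_0)$. The bit tells which of the two columns is $z_v$. Condition on everything except these bits and the assignment of these labels to $B\cup V_0$. Then $g$ becomes a fixed function of which column is placed at each of these labels, and $\pi(B)$ is a uniformly random subset of them. Lemma \ref{lem:sens} gives $\prob_0(\text{witness})\le p^{-|B|+o(1)}$. Hence
\[
\prob\big(\text{witness and }{\cal T}_A\big)\le p^{-\phi(A)+a/2+o(1)} .
\]
There are $p^{o(1)}$ pairs $(R,B)$. By a union bound, with probability $1-o(1)$:
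\begin{equation}\label{eq:nowitness}
\text{no gate has a witness with $|B|>k$, and no output gate has any witness.}
\end{equation}

\emph{Step 4: induction on shrinking balls.} Assume \eqref{eq:nowitness}, and put $R_i=\lfloor\log^3p\rfloor-i(2k+1)w$. We claim that $|\Rel_{R_i}(g)|\le k$ for every gate $g$ of height $i$. An input bit depends on at most one vertex, so the claim holds for $i=0$.

For $i\ge1$, the claim for the inputs of $g$ gives $|\Rel_{R_{i-1}}(g)|\le2k$. Consider the $2k+1$ disjoint annuli $U_R\setminus U_{R-w}$, for $R=R_i+w,R_i+2w,\dots,R_{i-1}$. One of them misses $\Rel_{R_{i-1}}(g)$. For that $R$, let $B=\Rel_R(g)$. Then
\[
\Rel_{R_i}(g)\subseteq B\subseteq U_{R-w},\qquad|B|\le2k .
\]
The vertices of $U_R\setminus B$ are irrelevant to $g$, so replacing all their columns preserves the dependence on each element of $B$. Thus either $B$ is empty or $(g,R,B)$ is a witness. By \eqref{eq:nowitness} we have $|B|\le k$, which proves the claim. For an output gate we even get $B=\emptyset$.

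All the radii $R_i$ that occur exceed $1$. So with probability $1-o(1)$ the circuit gives the same answer on $X(\emptyset)$ and on $X(\partial o)$. In $X(\partial o)$, the neighbors of $o$ and the isolated vertices carry uniform columns independent of everything else. Their labels are therefore exchangeable. The answer on this input lies in $\pi(\partial o)$ with probability at most $\Delta/|V_0|$. This proves \eqref{eq:name}.
\end{proof}

\appendix

\section{Entropy calculations for specific graphs}\label{app}

Let $m_w$ be the largest magnetization of a vertex when all spins at distance more than $w$ from it are set to $+1$. Let $F$ be the set of vertices at distance more than $w$ from $A$. Coupling monotonically with the two constant boundary conditions gives
\begin{equation}\label{eq:coupling}
\big\|\mu(x_A\in\cdot\,|x_F)-\mu(x_A\in\cdot\,|x'_F)\big\|_{\rm TV}\le|A|\,m_w\qquad\text{for all }x_F,x'_F .
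\end{equation}

\subsection{Tori}

\begin{proof}(Lemma \ref{lem:torus})
For $\theta\le\theta_{\rm crit}(d)$ the spontaneous magnetization of $\Z^d$ vanishes; for the critical point see \cite{Yang,ADS}. So $m_w\to0$, uniformly over tori that are large compared with $w$. Mixing follows from \eqref{eq:coupling} and $\mu(x_A)\ge b^{|A|}$.

Now let $\theta$ be arbitrary. Every translation-invariant Gibbs measure on $\Z^d$ is a mixture of the plus and minus states \cite{Raoufi}. Hence the torus measures converge locally to the symmetric mixture $\nu$. By the variational principle, $s$ is the specific entropy of $\nu$. It equals the entropy of $x_0$ given its lexicographic past \cite[Chapter 15]{Georgii}. Lemma \ref{lem:edge} then gives $\Is\ge\kappa_0$.

Identify $\Tor_L$ with $\{1,\dots,L\}^d$ in lexicographic order. Let $P_v$ be the set of predecessors of $v$, and put $e_v=H(v|P_v)$. The average of $e_v$ tends to $s$. By conditioning only on nearby predecessors, we see that $e_v\le s+o(1)$ for all but $o(L^d)$ vertices. As the $e_v$ are bounded, it follows that $e_v=s+o(1)$ for all but $o(L^d)$ vertices. After a translation, we may assume that this holds for all $v\in A$, and that $A$ avoids the faces of the cube.

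For the upper bound, the Markov property and the chain rule give
\[
H(A)\le H(\partial A)+H(A|\Tor_L\setminus A)\le|\partial A|\log2+\sum_{v\in A}e_v .
\]

For the lower bound, write $\sigma(A)=\sum_{v\in A}[H(v|P_v\cap A)-e_v]+o(1)$. All terms are nonnegative, and the first vertex of $A$ contributes $\Is+o(1)$. Call $v\in A$ exposed if it is the first point of $A$ on some axis-parallel line. Such a vertex has a neighbor $u\in P_v\setminus A$, and contributes at least $I(u;v|P_v\cap A)\ge\kappa_0$.

By the Loomis--Whitney inequality, some coordinate projection of $A$ has at least $|A|^{1-1/d}>1$ points. So the number $q$ of exposed vertices satisfies $q\ge\max(2,|A|^{1-1/d})$. At least $q-1\ge q/2$ of them differ from the first vertex, which gives the bound.
\end{proof}

\subsection{Graphs of large girth}

\begin{proof}(Lemma \ref{lem:tree})
For $\theta<\theta_{\rm uniq}(\Delta)$ the Gibbs measure on the $\Delta$-regular tree is unique \cite[Chapter 12]{Georgii}, so $m_w\to0$ there. Fix $w$. For large $g$, the vertices within distance $w+1$ of $A$ induce a forest. The laws of $x_A$ on $\Gamma$ and on this forest are mixtures of the same conditional laws. By \eqref{eq:coupling}, they are within $jm_w$ in total variation. It is therefore enough to bound $\TC(A)$ on a forest.

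Root each tree at a point of $A$, and order $A$ by depth. The information that a spin shares with the earlier ones is zero for a root. For any other vertex it is at most the information shared with its parent, which is $\Ie$. Thus $\TC(A)\le(|A|-1)\Ie$.

The same comparison shows that edge correlations on $\Gamma$ converge to $\tanh\theta'$ at every $\theta'\le\theta$. Integrating the derivative of $\log Z$ gives
\[
\frac{\log Z_{\Gamma,\theta}}{|\Gamma|}\to\log2+\frac\Delta2\log\cosh\theta .
\]
Since $H(\Gamma)=\log Z_{\Gamma,\theta}-\theta\sum_{(i,j)}\E\,x_ix_j$, the sum being over edges, we obtain $\TC(\Gamma)/|\Gamma|\to\Delta\Ie/2$.
\end{proof}

\end{document}
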